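# Sharp Limits on the Decoupling of Several Reduced Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which reduced attitudes can be decoupled simultaneously while the full attitude is stabilized on $\mathsf{SO}(n)$, $n\ge3$. The model is kinematic. The feedback is continuous and possibly time-varying, and its solutions are unique. An orthogonal projection $P$ is decoupled if $RP$ obeys a differential equation of its own on all of $\mathsf{SO}(n)$. For every family of projections, we find the largest Haar measure of a region of attraction that is compatible with decoupling. If the kernels of dimension at least two are spanned by consecutive vectors of one orthonormal basis, it equals $2^{-s}$ for an explicit integer $s$, and a smooth time-invariant feedback attains it. Otherwise it is zero. One, two, and three orthogonal body axes give $1$, $1/4$, and $0$. If the axes are instead required to move along great circles, under any control, then the corresponding measures are $1$, $1/2$, and $0$.

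*Keywords:* Attitude control, reduced attitude, decoupling, region of attraction, geodesics, special orthogonal group.

## 1. Introduction

The topology of the rotation group rules out global stabilization by continuous, time-invariant feedback [1], but the set of failing initial conditions can be made null [2, 3]. Markdahl, Hoppe, Wang, and Hu [4] showed that more can be had at no further cost. For any orthogonal projection $P$, their feedback stabilizes the identity almost globally on $\mathsf{SO}(n)$, while the reduced attitude $RP$ evolves independently of the rest of $R$. If $P$ has rank one, the reduced attitude also follows a great circle. A body may carry several instruments, so it is natural to ask how many reduced attitudes can be given these properties at once.

This paper answers the decoupling question for all families of projections. Disregard kernels of dimension at most one, which impose no constraint. Almost global stability survives precisely when the remaining kernels are pairwise nested or orthogonal. In every other case, any continuous decoupling feedback with unique solutions fails on at least three quarters of $\mathsf{SO}(n)$. We compute the exact optimum and, whenever it is positive, construct a feedback that attains it. The geodesic property is shown not to extend to two orthogonal axes, even near the identity.

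The related literature falls into two categories. The first is nonlinear control. Noninteracting control [5] and its compatibility with stability [6] concern the assignment of separate inputs to separate outputs, usually locally. Recent work on attitude path following [7] splits the dynamics along a single fibration. The second category is the rigidity of maps that preserve several fibrations. Multicontact maps [8] and fibration-preserving homeomorphisms [9] of real flag manifolds are projective. These results extend the fundamental theorem of projective geometry, which already accounts for the rigidity of two orthogonal axes. The case of two oblique axes is akin to the Beckman–Quarles theorem [10].

The fibrations considered here are in arbitrary relative position and need not come from a flag manifold. To our knowledge, neither the classification nor the optimal measure has appeared before. The construction borrows the QR flow [11] and the use of polar Morse functions [12] for stabilization [3]. The combinatorial tools are the overlap components of Fulkerson and Gross [13] and a theorem of Tucker [14].

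## 2. Preliminaries

For a subspace $W\subset\mathbb R^n$, let $\mathsf{SO}(W)$ be the group of rotations that fix $W^\perp$ pointwise, and let $\mathsf{so}(W)$ be its Lie algebra. If two coordinate subspaces $W,W'$ intersect nontrivially, then $\mathsf{SO}(W)$ and $\mathsf{SO}(W')$ generate $\mathsf{SO}(W+W')$. Write $u\wedge v=uv^\top-vu^\top$ and $\langle X,Y\rangle=\frac12\operatorname{tr}X^\top Y$ for $X,Y\in\mathsf{so}(n)$. The normalized Haar measure on $\mathsf{SO}(n)$ is $\mu$, and $B_\varepsilon(R)$ is the open ball in the spectral norm. The identity component of a group $K$ is $K^\circ$.

Given an orthonormal basis $e_1,\dots,e_n$, the *interval* $(a,b]$ is the span of $e_{a+1},\dots,e_b$. Its endpoints are $a$ and $b$, and $c$ is interior to it if $a<c<b$. Two intervals *overlap* if they have the form $(a,c]$ and $(b,d]$ with $a<b<c<d$. The *components* of a family of intervals are the connected components of this relation.

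If the members of a component $\mathcal C$ have the endpoints $c_0<\dots<c_m$, then its *support* is $E_{\mathcal C}=(c_0,c_m]$ and its $m=m(\mathcal C)$ *blocks* are the intervals $(c_{l-1},c_l]$. Define
$$s=\sum_{\mathcal C}\bigl(m(\mathcal C)-1\bigr).$$
A component with one member contributes zero. Any other component contributes at least two.

## 3. Problem Description

### 3.1. Feedback and Decoupling

Consider the kinematics
$$\dot R=R\,\Omega(t,R),\qquad R\in\mathsf{SO}(n),\quad n\ge3.\tag{1}$$
The input of [4] is $U=R\Omega R^\top$. A *feedback* is a continuous map $\Omega:[0,\infty)\times\mathsf{SO}(n)\to\mathsf{so}(n)$ such that (1) has a unique solution $\Phi_t(R_0)$, $t\ge0$, from each $R_0$. The region of attraction of a point $R_*$ is $\mathcal R(R_*)=\{R_0\mid\Phi_t(R_0)\to R_*\}$.

A feedback *decouples* an orthogonal projection $P$ if $\dot RP$ is a function of $(t,RP)$. Let $W=\ker P$. Since $RP=R'P$ if and only if $R'\in R\,\mathsf{SO}(W)$, decoupling means that
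$$h\,\Omega(t,Rh)\,h^\top-\Omega(t,R)\in\mathsf{so}(W)\quad\text{for all } t,\ R,\text{ and } h\in\mathsf{SO}(W).\tag{2}$$
This is vacuous if $\dim W\le1$. We therefore describe a family of projections by a family $\mathcal W$ of kernels of dimension at least two, and say that $\Omega$ decouples $\mathcal W$ if (2) holds for each member. A body axis $e$ corresponds to $W=e^\perp$.

### 3.2. Problem Statement

The problem is to maximize $\mu(\mathcal R(I))$ over all feedbacks that decouple $\mathcal W$. Call $\mathcal W$ an *interval family* if its members are intervals in some ordered orthonormal basis. In that case fix such a basis and set $\beta(\mathcal W)=2^{-s}$. Otherwise set $\beta(\mathcal W)=0$. We show that the maximum is $\beta(\mathcal W)$, which also proves that $s$ does not depend on the basis.

## 4. Control Design

The feedback is built by recursion on the dimension. A base law aligns a collection of mutually orthogonal subspaces, and the recursion aligns the frame inside each of them.

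**Algorithm 1.** Let $\mathcal W$ be a family of intervals in $(0,n]$. If $n=1$, set $\Omega=0$. Otherwise discard the member $(0,n]$, if present, and choose blocks $A_1,\dots,A_m$ and a base law $\Omega_0$ as follows. In both cases let $K=\prod_l\mathsf{SO}(A_l)$.

(a) If a component has support $(0,n]$, take its blocks. Let $D$ equal $d_lI$ on $A_l$, where $d_1>\dots>d_m$. Set $\Omega_0=S_--S_-^\top$, where $S_-$ is the strictly block lower triangular part of $S=R^\top DR$.

(b) Otherwise take $A_1=(0,c]$ and $A_2=(c,n]$, where $0<c<n$ is interior to no member. Let $f$ be a Morse function on $\mathsf{SO}(n)/K$ whose only local minimum is the coset $K$. Let $R\Omega_0(R)$ be the negative gradient of $R\mapsto f(RK)$.

Let $\omega_l$ be the law that the algorithm produces on $\mathsf{SO}(A_l)$ for the members contained in $A_l$. Where the $l$th diagonal block $R_l$ of $R$ is invertible, set
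$$T_l=J_l(R_lR_l^\top)^{-1/2}R_l\in\mathsf{SO}(A_l).$$
Here $J_l=I$ if $\det R_l>0$, and $J_l$ is a fixed reflection otherwise. Let $T_l\Delta_l$ be the derivative of $T_l$ along $\dot R=R\Omega_0$. Let $\rho_l=\chi((\det R_l)^2)$, where $\chi$ is smooth, zero on $[0,\frac14]$, and one on $[\frac12,1]$. The feedback is
$$\Omega=\Omega_0+\sum_{l=1}^m\Omega_l,\qquad \Omega_l=\rho_l\bigl(\omega_l(T_l)-\Delta_l\bigr)\in\mathsf{so}(A_l),$$
where $\Omega_l$ is extended by zero.

**Remark 2.** These choices are possible. By Lemma 16 in Appendix A, the supports of the components are nested or orthogonal. In case (b), an endpoint of a maximal support therefore serves as $c$, and any $c$ will do if no members remain. The function $f$ exists because every closed connected manifold has a Morse function with a single local minimum [12], which can be moved to any prescribed point.

In case (a), Lemma 16 places every member outside the chosen component in a block. If $s_l$ is the value of $s$ for the members in $A_l$, it follows that $s=s_0+\sum_ls_l$, where $s_0=m-1$ in case (a) and $s_0=0$ in case (b).

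## 5. The Reduced Attitudes

Let us verify the decoupling and describe the base law. For $k\in K$ with blocks $k_l$,
$$k\,\Omega_0(Rk)\,k^\top=\Omega_0(R),\qquad T_l(Rk)=T_l(R)k_l,\qquad\rho_l(Rk)=\rho_l(R).\tag{3}$$

**Proposition 3.** *The feedback of Algorithm 1 decouples $\mathcal W$.*

*Proof.* Condition (2) is linear, so the terms may be treated separately. Each $W\in\mathcal W$ lies in a block or is a sum of consecutive blocks. Let $h\in\mathsf{SO}(W)$.

If $W$ lies in a block, then $\Omega_0$ satisfies (2) by (3). Otherwise $W=(0,n]$, for which (2) is trivial, or we are in case (a). There, each index outside $W$ precedes or follows all of $W$. Hence the map $S\mapsto S_--S_-^\top$ commutes with conjugation by $h$, except in the $W\times W$ block. This is (2).

For $\Omega_l$ there are three cases.

- If $W\supset A_l$, then both terms in (2) belong to $\mathsf{so}(W)$.
- If $W\perp A_l$, then $R$ and $Rh$ have the same columns in $A_l$. These columns have the same velocity under $\Omega_0$, by the previous paragraph. Thus $\Omega_l(Rh)=\Omega_l(R)$, and this matrix commutes with $h$.
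- If $W\subset A_l$, then (3) gives $\Delta_l(Rh)=h^\top\Delta_l(R)h$. The difference in (2) is $\rho_l\bigl(h\,\omega_l(T_lh)h^\top-\omega_l(T_l)\bigr)$, which lies in $\mathsf{so}(W)$ by induction. ∎

**Proposition 4.** *The laws $\Omega$ and $\Omega_0$ induce the same flow on $\mathsf{SO}(n)/K$. Almost every solution of this flow converges to one of $2^{s_0}$ exponentially stable equilibria. These are cosets of block diagonal matrices, and one of them is $K$.*

*Proof.* The first claim follows from (3), since $\Omega-\Omega_0$ takes values in the Lie algebra of $K$. In case (b) the induced flow is the negative gradient flow of $f$. Every solution converges, and the stable manifolds of the critical points other than the minimum are null.

In case (a), $\dot R=DR-R(S-\Omega_0)$, where $S-\Omega_0$ is block upper triangular. The flag $RA_1\subset R(A_1+A_2)\subset\cdots$ is therefore moved by $\mathrm e^{Dt}$. Almost every flag is represented by a unique block lower triangular matrix $N$ with identity diagonal blocks. In this chart the flow is $N\mapsto\mathrm e^{Dt}N\mathrm e^{-Dt}$, which tends to $I$ exponentially. Finally, $\mathsf{SO}(n)/K$ covers the flag manifold with $2^{m-1}$ sheets, and the points over the standard flag are the block diagonal cosets. ∎

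## 6. The Full Attitude

The analysis has four parts: (i) the limits of solutions under Algorithm 1 are counted; (ii) an arbitrary decoupling feedback is linearized; (iii) for interval families, disconnected subgroups bound the region of attraction; and (iv) for all other families, a conserved volume makes it null.

### 6.1. Point-Wise Convergence

**Proposition 5.** *Under Algorithm 1 the identity is exponentially stable, and there is a set of at most $2^s$ points such that almost every solution converges to one of them.*

*Proof.* Choose a positively invariant open neighborhood $\mathcal O\subset\mathsf{SO}(n)/K$ of the equilibria in Proposition 4. Take it so small that it is attracted to them and that every $\rho_l$ equals one over it. By (3), the map $R\mapsto(RK,T_1,\dots,T_m)$ is a diffeomorphism from the preimage of $\mathcal O$ onto $\mathcal O\times K$. There,
$$\dot T_l=T_l\Delta_l+T_l\Omega_l=T_l\,\omega_l(T_l),$$
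so the system is a direct product. By induction $I$ is exponentially stable, and almost every solution starting over $\mathcal O$ converges to one of at most $2^{s_0}\prod_l2^{s_l}=2^s$ points. Almost every solution lies over $\mathcal O$ at some integer time, and the flow maps and their inverses preserve null sets. ∎

### 6.2. Linearization

In Sections 6.2–6.4, $\Omega$ is any feedback that is *regular*, meaning that it is smooth in $R$ and its $R$-derivatives are continuous in $(t,R)$. Write $\partial_X\varphi(R)=\frac{\mathrm d}{\mathrm d\theta}\varphi(R\mathrm e^{\theta X})|_{\theta=0}$. A variation $R\xi$ of a solution to (1) satisfies $\dot\xi=L\xi$, where the linear map $L=L(t,R)$ is given by
$$LX=\partial_X\Omega+[X,\Omega].$$
The operators $\partial_X+\operatorname{ad}X$ form a representation of $\mathsf{so}(n)$, so
$$L[X,Y]=\partial_X(LY)-\partial_Y(LX)+[LX,Y]+[X,LY].\tag{4}$$
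A subspace of $\mathsf{so}(n)$ is *invariant* if every $L(t,R)$ maps it into itself. For orthonormal $u,v$, let $\lambda(u,v)=\langle u\wedge v,L(u\wedge v)\rangle$.

**Proposition 6.**

1. *If $\Omega$ satisfies (2), then $\mathsf{so}(W)$ is invariant.*
2. *If a closed connected subgroup $H$ has an invariant Lie algebra, then $\Phi_t(RH)=\Phi_t(R)H$.*
3. *If $\mathfrak h_1,\mathfrak h_2$ are invariant subalgebras, then so are their intersection, the subalgebra they generate, and*
$$\mathfrak n(\mathfrak h_1,\mathfrak h_2)=\{X\in\mathfrak h_1\mid[X,\mathfrak h_2]\subset\mathfrak h_1+\mathfrak h_2\}.$$

*Proof.* For the first claim, differentiate (2) at $h=I$. For the second, the variational equation shows that $\Phi_t$ preserves the distribution whose leaves are the cosets of $H$. For the third, let $X$ and $Y$ lie in invariant subspaces $\mathfrak m$ and $\mathfrak m'$. Then (4) gives
$$L[X,Y]\equiv[LX,Y]+[X,LY]\pmod{\mathfrak m+\mathfrak m'}.\tag{5}$$
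Thus $\mathfrak m+\mathfrak m'+[\mathfrak m,\mathfrak m']$ is invariant, and iteration gives the generated subalgebra. The space $\mathfrak n$ is the normalizer of $\mathfrak h_1+\mathfrak h_2$ in $\mathfrak h_1$, hence a subalgebra. If $X\in\mathfrak n$ and $Y\in\mathfrak h_2$, then (5) gives $[LX,Y]\in\mathfrak h_1+\mathfrak h_2$, so $LX\in\mathfrak n$. ∎

We also use *compression* to a subspace $E$ with orthogonal projection $\Pi$. Fix $(t,R_0)$ and set $\tilde\Omega(g)=\Pi\,\Omega(t,R_0g)\,\Pi$ for $g\in\mathsf{SO}(E)$. Its linearization is $\tilde LX=\Pi(LX)\Pi$ for $X\in\mathsf{so}(E)$. If $\mathsf{so}(W)$ is invariant and $\Pi W\subset W$, then $\mathsf{so}(W\cap E)$ is invariant for $\tilde\Omega$. The values $\lambda(u,v)$ for $u,v\in E$ are unchanged. Identities among these values may therefore be proved on $\mathsf{SO}(E)$.

### 6.3. Counting Connected Components

Call a set $\Sigma\subset\mathsf{SO}(n)$ *transported* if $\Phi_t(R\Sigma)=\Phi_t(R)\Sigma$ for all $t$ and $R$. Since $\Phi_t$ is bijective, products, unions, and intersections of transported sets are transported. So is the group generated by transported groups.

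The left stabilizer $G=\{g\mid g\Sigma=\Sigma\}$ of a transported set is also transported. Indeed, $R'\in RG$ means that $R'\Sigma=R\Sigma$, which is equivalent to $\Phi_t(R')\Sigma=\Phi_t(R)\Sigma$. This operation can produce disconnected groups from connected ones.

**Proposition 7.** *Let a regular feedback decouple an interval family, and let $\mathcal C$ be a component. Then the group $M_{\mathcal C}$ of elements of $\mathsf{SO}(E_{\mathcal C})$ that preserve each block of $\mathcal C$ is transported.*

*Proof.* For $a\le c\le b$, let $G_c(a,b]$ be the subgroup of $\mathsf{SO}((a,b])$ that preserves $(a,c]$. Since $M_{\mathcal C}$ is the intersection of the groups $G_c(E_{\mathcal C})$ over the endpoints $c$ of $\mathcal C$, it suffices to treat one endpoint. Start from a member $(a,b]$ that has $c$ as an endpoint. Then $G_c(a,b]=\mathsf{SO}((a,b])$ is transported by Proposition 6. We enlarge $(a,b]$ while keeping $G_c(a,b]$ transported.

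If $(a,b]\ne E_{\mathcal C}$, then some member of $\mathcal C$ overlaps $(a,b]$. For otherwise, any member that overlaps a member contained in $(a,b]$ would itself be contained in $(a,b]$, and by connectedness all members would be. By symmetry, assume that the overlapping member is $J=(p,q]$ with $a<p<b<q$.

If $c\le p$, then $G_c(a,b]$ and $\mathsf{SO}(J)$ generate $G_c(a,q]$. If $c>p$, then
$$\Sigma:=G_c(a,b]\,\mathsf{SO}(J)=\{g\in\mathsf{SO}((a,q])\mid g\,(a,p]\subset(a,c]\}.$$
The inclusion from left to right is immediate. Conversely, since $p<c$, any $g$ in the right-hand set agrees on $(a,p]$ with some $h\in\mathsf{SO}((a,c])$, and then $h^{-1}g\in\mathsf{SO}(J)$. The subspaces $g\,(a,p]$, $g\in\Sigma$, span $(a,c]$, and $I\in\Sigma$. The left stabilizer of $\Sigma$ is therefore $G_c(a,q]$.

In both cases $G_c(a,q]$ is transported. After finitely many steps the interval is $E_{\mathcal C}$. ∎

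**Proposition 8.** *If a regular feedback decouples an interval family, then $\mu(\Phi_t^{-1}(B_1(R_*)))\le2^{-s}$ for all $t$ and $R_*$.*

*Proof.* Let $\mathcal C_1,\dots,\mathcal C_r$ be the components with more than one member, ordered by nonincreasing dimension of their supports $E_j$. By Lemma 16, each $E_l$ with $l>j$ lies in a block of $\mathcal C_j$ or is orthogonal to $E_j$.

Let $K_j$ be generated by $M_{\mathcal C_j}$ and the groups $\mathsf{SO}(E_l)$, $l>j$. It is transported, since $\mathsf{SO}(E_l)$ is generated by the groups of the members of $\mathcal C_l$. It is the direct product of $M_{\mathcal C_j}$ and special orthogonal groups acting on $E_j^\perp$. Hence
$$[K_j:K_j^\circ]=2^{m(\mathcal C_j)-1},\qquad K_{j+1}\subset K_j^\circ.$$
Every element of $K_j\setminus K_j^\circ$ has a block of determinant $-1$, and so has the eigenvalue $-1$.

Put $\mathcal A=\Phi_t^{-1}(B_1(R_*))$. For a closed subgroup $H$, let $\nu(H)$ be the supremum over $R$ of the normalized Haar measure of $\{h\in H\mid Rh\in\mathcal A\}$. Averaging over cosets gives $\nu(H)\le\nu(H')$ whenever $H'\subset H$.

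Suppose that $Rk,Rk'\in\mathcal A$ with $k,k'\in K_j$. The path $\tau\mapsto\Phi_\tau(Rk)^{-1}\Phi_\tau(Rk')$ lies in $K_j$. At time $t$ its distance to $I$ is less than two, so it does not have the eigenvalue $-1$. Its starting point $k^{-1}k'$ is therefore in $K_j^\circ$. Thus $\{k\in K_j\mid Rk\in\mathcal A\}$ lies in a single coset of $K_j^\circ$, and
$$\nu(K_j)\le2^{1-m(\mathcal C_j)}\nu(K_j^\circ)\le2^{1-m(\mathcal C_j)}\nu(K_{j+1}),$$
where $K_{r+1}=\{I\}$. It follows that $\mu(\mathcal A)\le\nu(K_1)\le2^{-s}$. ∎

### 6.4. Conservation of Volume

The remaining families reduce, by compression, to computations in dimensions three and four.

**Proposition 9.** *Let $W_1,W_2$ be planes whose projections do not commute, and let $X_i$ be a unit generator of $\mathsf{so}(W_i)$. Then $[X_1,X_2]\notin\operatorname{span}(X_1,X_2)$. If both lines $\mathbb RX_i$ are invariant, then $LX_1=LX_2=0$ identically.*

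*Proof.* Let $X_3=[X_1,X_2]$. The first claim will be visible from the formulas for $X_3$ below. Write $LX_i=\lambda_iX_i$, and let a prime on a function denote $\partial_{X_1}$. The function $\lambda_1=\langle X_1,\Omega\rangle'$ has mean zero on each circle $R\,\mathsf{SO}(W_1)$. By symmetry it is thus enough to prove that $\lambda_1'=0$.

By (5), $LX_3\equiv(\lambda_1+\lambda_2)X_3$ modulo $X_1,X_2$. With $C=\operatorname{ad}X_1$, equation (4) gives
$$L'=LC-CL-\lambda_1C\quad\text{on }\mathsf{so}(n)/\mathbb RX_1.\tag{6}$$

*Suppose that $\dim(W_1+W_2)=3$.* Identify $\mathsf{so}(W_1+W_2)$ with $(\mathbb R^3,\times)$. After a change of sign, $X_1$ and $X_2$ are unit vectors at an angle $\gamma\in(0,\pi/2)$, and $X_3=X_1\times X_2$. In the basis $X_2,X_3$ of the quotient by $\mathbb RX_1$, for some function $z$,
$$C=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad L=\begin{bmatrix}\lambda_2&z\\0&\lambda_1+\lambda_2\end{bmatrix},\qquad L'=\begin{bmatrix}z&2\lambda_1\\0&-z\end{bmatrix},$$
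where the last equality is (6). Hence $\lambda_1''=-4\lambda_1$ and $(\lambda_1+2\lambda_2)'=0$. Both $\lambda_i$ are therefore unchanged under right multiplication by $\mathrm e^{\pi X_1}$ and, by symmetry, by $\sigma=\mathrm e^{\pi X_2}$.

Consequently $\lambda_1+2\lambda_2$ is unchanged under $\mathsf{SO}(W_1)$ and $\sigma\,\mathsf{SO}(W_1)\,\sigma^{-1}$. The axes of these groups meet at the angle $2\gamma\in(0,\pi)$, so they generate $\mathsf{SO}(W_1+W_2)$. The same reasoning applies to $2\lambda_1+\lambda_2$. It follows that $\lambda_1'=0$.

*Suppose that $\dim(W_1+W_2)=4$.* In a suitable orthonormal basis, and up to signs,
$$X_1=e_1\wedge e_2,\qquad X_2=(\cos\alpha_1\,e_1+\sin\alpha_1\,e_3)\wedge(\cos\alpha_2\,e_2+\sin\alpha_2\,e_4),$$
where $0<\alpha_1\le\alpha_2\le\pi/2$ and $\alpha_1<\pi/2$. Under $\mathsf{so}(4)\simeq(\mathbb R^3,\times)\oplus(\mathbb R^3,\times)$ these become pairs of unit vectors $(x_+,x_-)$ and $(y_+,y_-)$, with $c_\pm:=\langle x_\pm,y_\pm\rangle=\cos(\alpha_2\pm\alpha_1)$. Note that $-1<c_+<c_-\le1$. Componentwise,
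$$\begin{aligned}X_3&=x\times y,& X_4&:=[X_1,X_3]=cx-y,\\ X_5&:=[X_2,X_3]=x-cy,& X_6&:=[X_1,X_5]=-c\,x\times y.\end{aligned}$$
Let $\mathfrak m_j=\operatorname{span}(X_1,\dots,X_j)$. Equation (5) yields
$$LX_4\equiv(2\lambda_1+\lambda_2)X_4,\qquad LX_5\equiv(\lambda_1+2\lambda_2)X_5\pmod{\mathfrak m_3},$$
and $LX_6\equiv2(\lambda_1+\lambda_2)X_6$ modulo $\mathfrak m_5$.

The space $\mathfrak m_4$ has dimension four and is preserved by $L$ and $C$. Taking the trace of (6) on $\mathfrak m_4/\mathbb RX_1$ gives $3(\lambda_1+\lambda_2)'=0$. If $c_-<1$, then $X_1,\dots,X_6$ is a basis of $\mathsf{so}(4)$, and the trace on $\mathfrak m_6/\mathbb RX_1$ gives $(6\lambda_1+7\lambda_2)'=0$. If $c_-=1$, then $X_4+X_5=(1+c_+)(X_1-X_2)\in\mathfrak m_3$, which forces $\lambda_1=\lambda_2$. In either case $\lambda_1'=0$. ∎

Now let $W_1,W_2$ be arbitrary subspaces. Then $\mathbb R^n$ is an orthogonal sum of lines and planes preserved by both projections, where each plane meets $W_1$ and $W_2$ in two lines that are neither equal nor orthogonal [15]. An *adapted basis* of $W_1$ consists of one unit vector of $W_1$ from each summand that meets $W_1$. Put
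$$F=W_1\cap W_2,\qquad Z_1=W_1\cap W_2^\perp,\qquad Z_2=W_2\cap W_1^\perp.$$

**Proposition 10.** *Let $\mathfrak h_i=\mathsf{so}(W_i)$ be invariant for $i=1,2$, with $[\mathfrak h_1,\mathfrak h_2]\not\subset\mathfrak h_1+\mathfrak h_2$. Suppose that $\lambda(u,v)=0$ identically for all distinct $u,v$ in an adapted basis, unless both lie in $F$ or both lie in $Z_1$. Then*
$$\mu(\Phi_t^{-1}(B_\varepsilon(R_*)))\le\eta(\varepsilon),$$
*where $\eta$ depends only on $W_1,W_2$ and tends to zero with $\varepsilon$.*

*Proof.* The algebra $\mathfrak n=\mathfrak n(\mathfrak h_1,\mathfrak h_2)$ is invariant and is a proper subalgebra of $\mathfrak h_1$. Being a normalizer, it is the Lie algebra of a closed connected subgroup $N$ of $H=\mathsf{SO}(W_1)$. It contains $\mathsf{so}(F)$, which lies in $\mathfrak h_2$, and $\mathsf{so}(Z_1)$, which commutes with $\mathfrak h_2$.

Changing the sign of one summand preserves $W_1$ and $W_2$, and therefore $\mathfrak n$. These sign changes act by distinct characters on the lines $\mathbb R\,u\wedge v$ formed from the adapted basis. Hence $\mathfrak n$ is a sum of such lines. The trace of $L$ on $\mathfrak h_1/\mathfrak n$ is the sum of $\lambda(u,v)$ over the remaining lines, which is zero.

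By Proposition 6, $hN\mapsto\Phi_t(R)^{-1}\Phi_t(Rh)N$ is a diffeomorphism of $H/N$. By Liouville's formula it preserves the $H$-invariant measure. The set $\{h\in H\mid\Phi_t(R)h\in B_\varepsilon(R_*)\}$ has diameter at most $2\varepsilon$. Its image in $H/N$ thus has measure at most $\eta(\varepsilon)$, defined as the normalized Haar measure in $H$ of the closed $2\varepsilon$-neighborhood of $N$.

The same bound follows for $\{h\in H\mid\Phi_t(Rh)\in B_\varepsilon(R_*)\}$, and averaging over $R$ proves the inequality. Since $\dim N<\dim H$, we have $\eta(\varepsilon)\to0$. ∎

**Proposition 11 (A. Tucker [14]).** *Consider a family of subsets of a finite set. If no ordering of the set makes every member consecutive, then there are three elements such that any two of them are joined by a chain of successively intersecting members, none of which contains the third.*

**Proposition 12.** *If $\mathcal W$ is not an interval family, then there are subspaces $W_1,W_2$ that satisfy the assumptions of Proposition 10 for every regular feedback that decouples $\mathcal W$.*

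*Proof.* Suppose first that two members $W_1,W_2$ have noncommuting projections. Label them so that $\dim Z_1\le\dim Z_2$. Let $Q_j$ be the planar summands, of which there is at least one, and let $w_j\in Q_j\cap W_1$ be unit vectors. Let $f\in F$ and $u\in Z_1$ denote adapted basis vectors. If $u$ exists, then so does a unit vector $\bar u\in Z_2$.

For the pairs $(w_i,w_j)$, $(w_j,f)$, and $(w_j,u)$, compress respectively to
$$E=Q_i+Q_j,\qquad E=Q_j+\mathbb Rf,\qquad E=Q_j+\mathbb Ru+\mathbb R\bar u.$$
In each case $W_1\cap E$ and $W_2\cap E$ are planes with noncommuting projections, so $\lambda$ vanishes on the pair by Proposition 9. At least one such pair exists, because $\dim W_1\ge2$. Compression maps $\mathfrak h_1+\mathfrak h_2$ onto the span of the two planar generators. Their bracket is outside this span, so $[\mathfrak h_1,\mathfrak h_2]\not\subset\mathfrak h_1+\mathfrak h_2$.

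For a pair $(u,f)$, compress to $E=Q_1+\mathbb Ru+\mathbb Rf$. The compressed algebras are $\tilde{\mathfrak h}_1=\mathsf{so}(\operatorname{span}(w_1,u,f))$ and $\mathbb RY$, where
$$Y=(\cos\alpha\,w_1+\sin\alpha\,z)\wedge f.$$
Here $0<\alpha<\pi/2$, and $z\in Q_1$ is a unit vector orthogonal to $w_1$. For $X\in\tilde{\mathfrak h}_1$ we have $[X,Y]\equiv\sin\alpha\;z\wedge Xf$ modulo $\tilde{\mathfrak h}_1$. Since $Xf\perp f$, this lies in $\tilde{\mathfrak h}_1+\mathbb RY$ if and only if $Xf=0$.

Thus $\mathfrak n(\tilde{\mathfrak h}_1,\mathbb RY)$ is the line spanned by $X=w_1\wedge u$, and this line is invariant. Proposition 9 gives $\tilde LX=\tilde LY=0$, and (4) gives $\tilde L[X,Y]=0$. As $[X,Y]=-\cos\alpha\;u\wedge f$, we obtain $\lambda(u,f)=0$. This completes the noncommuting case.

Suppose now that all projections commute. The members are then coordinate subspaces in a common orthonormal basis, and we identify them with sets of indices. Take the unions $V_1,V_2,V_3$ of the three chains in Proposition 11. The set $V_i$ omits the $i$th of the three elements and contains the other two. Each $\mathsf{so}(V_i)$ is invariant by Proposition 6.

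Put $W_1=V_1\cap(V_2\cup V_3)$, and define $W_2,W_3$ cyclically. Each $\mathsf{so}(W_i)$ is again invariant. With $E=W_1\cup W_2\cup W_3$, the sets $A_i=E\setminus W_i$ are nonempty and disjoint.

Let $a_i\in A_i$, and let $x\in E\setminus(A_i\cup A_j)$ with $i\ne j$. After compression to $\{a_i,a_j,x\}$, the lines spanned by $e_{a_i}\wedge e_x$ and $e_{a_j}\wedge e_x$ are invariant. Equation (5) gives
$$\lambda(a_i,a_j)=\lambda(a_i,x)+\lambda(a_j,x).$$
The three such equations on $\{a_1,a_2,a_3\}$ force $\lambda(a_i,a_j)=0$. For $x\in E$ outside all $A_i$, the three equations $\lambda(a_i,x)+\lambda(a_j,x)=0$ then force $\lambda(a_i,x)=0$.

Since $Z_1=A_2$ and $F=E\setminus(A_1\cup A_2)$, all the required values vanish. Finally, the bracket of $e_{a_2}\wedge e_{a_3}\in\mathfrak h_1$ and $e_{a_1}\wedge e_{a_3}\in\mathfrak h_2$ is $\pm e_{a_1}\wedge e_{a_2}\notin\mathfrak h_1+\mathfrak h_2$. ∎

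### 6.5. Global Stability Analysis

The bounds above are uniform in time and in the feedback. This lets us remove the regularity assumption and obtain the first main result.

**Theorem 13.** *Let $n\ge3$, and let $\mathcal W$ be any family of subspaces of $\mathbb R^n$ of dimension at least two. Every continuous, possibly time-varying feedback with unique solutions that decouples $\mathcal W$ satisfies*
$$\mu(\mathcal R(R_*))\le\beta(\mathcal W)\quad\text{for all }R_*\in\mathsf{SO}(n).$$
*If $\mathcal W$ is an interval family, then the smooth, time-invariant feedback of Algorithm 1 decouples $\mathcal W$, makes $I$ exponentially stable, and achieves $\mu(\mathcal R(I))=\beta(\mathcal W)=2^{-s}$.*

*Proof.* Let $\kappa_j$ be a smooth approximate identity on $\mathsf{SO}(n)$, and set
$$\Omega^j(t,R)=\int\kappa_j(g)\,\Omega(t,gR)\,\mathrm d\mu(g).$$
These feedbacks are regular, satisfy (2), and converge to $\Omega$ uniformly on compact sets. By the Arzelà–Ascoli theorem and uniqueness, their flows satisfy $\Phi^j_t(R)\to\Phi_t(R)$. Since balls are open, two applications of Fatou's lemma give
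$$\mu(\mathcal R(R_*))\le\liminf_{t\to\infty}\;\liminf_{j\to\infty}\;\mu\bigl((\Phi_t^j)^{-1}(B_\varepsilon(R_*))\bigr).$$
For an interval family, take $\varepsilon=1$ and use Proposition 8. Otherwise use Propositions 10 and 12, and let $\varepsilon\to0$.

Algorithm 1 decouples $\mathcal W$ by Proposition 3. By Proposition 5, at most $2^s$ regions of attraction cover $\mathsf{SO}(n)$ up to a null set. One of them is $\mathcal R(I)$, since $I$ is exponentially stable. Each has measure at most $2^{-s}$, so each has measure exactly $2^{-s}$. ∎

**Corollary 14.** *In the setting of Theorem 13, an almost globally stabilizing feedback can decouple $\mathcal W$ if and only if the members of $\mathcal W$ are pairwise nested or orthogonal. Otherwise convergence fails on a set of measure at least $3/4$. If the condition holds and $e^\perp\in\mathcal W$ for a unit vector $e$, then the feedback can also be chosen so that $r=Re$ obeys the geodesic law $\dot r=e-\langle e,r\rangle r$ of [4].*

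*Proof.* Subspaces that are pairwise nested or orthogonal have commuting projections. Listing a common eigenbasis in depth-first order with respect to inclusion makes them intervals without overlaps, so $s=0$. Any other family has $\beta=0$ or $s\ge2$.

For the last claim, $e^\perp$ is an interval of length $n-1$, so we may assume that $e=e_1$. Use case (b) of Algorithm 1 with $c=1$ and $f(r)=-\langle e_1,r\rangle$. ∎

## 7. Geodesic Paths for Several Axes

An axis can follow a great circle without being decoupled, because its speed may depend on the full attitude. This weaker requirement also has an exact limit, which holds for any kind of controller.

Let $\mathcal G_k$ be the set of $R_0=[r_{ij}]$ that can be joined to $I$ by a continuous path along which each of $Re_1,\dots,Re_k$ stays on a great circle. By [4], $\mu(\mathcal G_1)=1$.

**Theorem 15.** *Let $n\ge3$. If $r_{12}r_{21}\ne0$, then $R_0\in\mathcal G_2$ if and only if $r_{12}r_{21}<0$. Consequently $\mu(\mathcal G_2)=1/2$, and $\mathcal G_2$ contains no neighborhood of $I$. The set $\mathcal G_3$ is null.*

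*Proof.* If $R_0e_i\ne\pm e_i$, then the great circle is determined by $R_0$, and
$$Re_i=\cos\theta_i\,e_i+\sin\theta_i\,u_i.$$
Here $u_i\perp e_i$ is a constant unit vector, $\theta_i$ is continuous, and $\theta_i(0)\in(0,\pi)$. For $i\ne j$, put $p_{ij}=\langle e_i,u_j\rangle=r_{ij}/\sin\theta_j(0)$ and $q_{ij}=\langle u_i,u_j\rangle$. Orthogonality of the columns reads
$$p_{ij}\cos\theta_i\sin\theta_j+p_{ji}\sin\theta_i\cos\theta_j+q_{ij}\sin\theta_i\sin\theta_j=0.\tag{7}$$
For angles in $(0,\pi)$, this is
$$p_{ij}\cot\theta_i+p_{ji}\cot\theta_j+q_{ij}=0.\tag{8}$$

If $p_{12}p_{21}<0$, decrease $\theta_1$ to zero and define $\theta_2$ by (8). Then $\theta_2$ also decreases to zero. Lift this path of orthonormal pairs to $\mathsf{SO}(n)$, and complete it inside the connected group that fixes $e_1$ and $e_2$. Thus $R_0\in\mathcal G_2$.

Conversely, let $R_0\in\mathcal G_2$ and $p_{12}p_{21}\ne0$. The vectors
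$$v_1=(p_{12}\cos\theta_1+q_{12}\sin\theta_1,\ \sin\theta_1),\qquad v_2=(-p_{21}\cos\theta_2,\ \sin\theta_2)$$
never vanish, and they are parallel by (7). Hence $v_2=\kappa v_1$ for a continuous, nonvanishing function $\kappa$. Initially $\kappa>0$, and at $I$ we have $\kappa=-p_{21}/p_{12}$. It follows that $p_{12}p_{21}<0$.

Negating rows one and three preserves $\mu$ and changes the sign of $r_{12}r_{21}$, so $\mu(\mathcal G_2)=1/2$. The matrices $\exp(\varepsilon\,e_3\wedge(e_1+e_2))$ have $r_{12}=r_{21}\ne0$ for small $\varepsilon\ne0$, and therefore lie outside $\mathcal G_2$.

For three axes, (8) is a system of three linear equations in the three cotangents. Its determinant is a nonzero multiple of $r_{12}r_{23}r_{31}+r_{21}r_{32}r_{13}$. This polynomial is nonzero at a cyclic permutation of the first three coordinates, and hence almost everywhere. Where it is nonzero, the initial angles are an isolated solution of (7), so the three axes cannot move. ∎

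## 8. Example

Consider two instruments along the axes $e_1$ and $e_3$ of a body in three dimensions. The kernels $(1,3]$ and $(0,2]$ overlap, and $s=2$. Algorithm 1 reduces to the QR flow, whose exact solution satisfies
$$R(t)e_1=\frac{\mathrm e^{Dt}R_0e_1}{\|\mathrm e^{Dt}R_0e_1\|},\qquad R(t)e_3=\frac{\mathrm e^{-Dt}R_0e_3}{\|\mathrm e^{-Dt}R_0e_3\|}.$$
The region of attraction of $I$ is $\{r_{11}>0,\ r_{33}>0\}$, which has measure $1/4$. Theorem 13 shows that no decoupling feedback does better.

If the second instrument is tilted slightly towards the first, then the projections cease to commute and the optimum drops to zero. The same happens if a third instrument is added along $e_2$, since at most two hyperplanes can be intervals. These values for two and three axes hold for every $n\ge3$.

On $\mathsf{SO}(n)$, the kernels $(0,2],(1,3],\dots,(k-1,k+1]$ give the optimum $2^{-k}$ for each $2\le k\le n-1$. By contrast, the nested kernels $(1,n],(2,n],\dots,(n-2,n]$ give the optimum one. For every $j$ at once, the first $j$ columns can thus be made independent of the later ones without losing almost global stability.

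## 9. Conclusions

This paper starts from a feedback that decouples one reduced attitude and asks how far that property extends. For continuous kinematic feedback with unique solutions, it extends at no cost to kernels that are nested or orthogonal. Overlapping intervals reduce the best region of attraction to an explicit power of one half, and all other arrangements reduce it to a null set. These bounds concern exact decoupling on all of $\mathsf{SO}(n)$, and they do not address hybrid or dynamic controllers. The limit on geodesic motion is independent of the controller: two orthogonal axes can be steered to the identity along great circles from exactly half of the initial attitudes, and three from almost none.

## A. Lemmas

The following property of overlap components is standard; compare [13].

**Lemma 16.** *Let $\mathcal C$ and $\mathcal C'$ be distinct components of a family of intervals. If an endpoint of $\mathcal C$ is interior to a member $J\in\mathcal C'$, then $E_{\mathcal C}\subset J$. If there is no such member, then $E_{\mathcal C'}$ lies in a block of $\mathcal C$ or is orthogonal to $E_{\mathcal C}$.*

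*Proof.* A member of $\mathcal C$ with an endpoint interior to $J$ is contained in $J$, since it does not overlap $J$. Any member that overlaps it also has an endpoint interior to $J$. By connectedness, all members of $\mathcal C$ lie in $J$.

Every point interior to $E_{\mathcal C'}$ is interior to some member of $\mathcal C'$, since otherwise the members to its left and right would be disconnected. In the second case, therefore, no endpoint of $\mathcal C$ is interior to $E_{\mathcal C'}$. This proves the claim. ∎
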